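\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{exa}[equation]{Example}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Cn}{\mathbf{C}^n}
\newcommand{\Mn}{\mathbf{M}^n}
\newcommand{\Hn}{\mathbf{H}^n}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Disk certificates by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han and Lewis showed that the field of values of an $n$-by-$n$ matrix is a disk centered at zero exactly when the matrix has a certificate: a certain polynomial eigenvector of degree less than $n$. Their proof uses Ando's representation and the Kronecker form of a singular pencil. We prove the theorem in a few lines, with no factorization, by solving at most $n^2-1$ linear equations in $n^2$ unknowns and then counting zeros. We also give short, self-contained proofs of their rank theorems for the associated semidefinite program, with the extra hypotheses removed, and of the partial smoothness theorem that they derive from work of Lewis and Overton.
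\end{abstract}

\section{Introduction}
Fix an integer $n>1$, and write $\Mn$ for the complex $n$-by-$n$ matrices and $\T$ for the unit circle. A matrix $A\in\Mn$ has field of values and numerical radius
\[
W(A)=\{u^*Au : u\in\Cn,\ \|u\|=1\},
\qquad
r(A)=\max_{z\in W(A)}|z|.
\]
The set $W(A)$ is always convex (the Toeplitz--Hausdorff theorem). When it is a disk centered at zero, $A$ is called a {\em disk matrix}.

Lewis and Overton \cite{LO} found that such matrices often solve optimization problems involving the numerical radius. Han and Lewis \cite{HL} studied this effect for the proximal mapping. The basis of their analysis, and our main subject, is the following characterization \cite[Theorems 3.3 and 4.3]{HL}: $A$ is a disk matrix if and only if it has a {\em disk certificate}, meaning a nonzero polynomial $p\colon\C\to\Cn$ of degree less than $n$ such that
\[
(w^*A+wA^*)\,p(w)=2r(A)\,p(w)\qquad(w\in\T).
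\]
Their proof factors $A$ by Ando's theorem \cite{Ando}, passes to a singular linear pencil by results of Crouzeix \cite[Lemma 10.1]{Cro} and Lewis and Overton \cite[Proposition 8.2]{LO}, and extracts $p$ from the Kronecker form of that pencil. The later characterizations of circular numerical ranges by Poon, Spitkovsky and Woerdeman \cite{PSW} also rest on factorization, of singular matrix polynomials.

In Section \ref{certificates} we construct the certificate directly, by interpolation at $n+1$ points of the circle. None of the results just mentioned is needed. We know of no earlier proof of this kind, although its last step, a count of double zeros, is familiar from Anderson's theorem on circular numerical ranges (see \cite{GW,TY}).

The remaining sections treat the other two themes of \cite{HL}. The first is a rank property of the semidefinite program for $r(A)$. Han and Lewis connect it with the disk property in both directions, each under an additional hypothesis. Using a construction that goes back to Ando, we show that the two properties are equivalent, and we answer the four numbered questions in \cite{HL}. The second theme is partial smoothness, for which we condense the argument of \cite{LO}. All proofs use only textbook linear algebra, calculus and convexity.

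\section{Certificates by interpolation}\label{certificates}
Given $A\in\Mn$, put $\rho=r(A)$ and
\[
H(w)=2\rho I-w^*A-wA^*\qquad(w\in\T),
\]
so that the certificate equation reads $H(w)p(w)=0$. For a unit vector $u$ we have
\[
u^*H(w)u=2\big(\rho-\re(w^*u^*Au)\big)\ge0,
\]
with equality exactly when $u^*Au=\rho w$. Thus $H(w)$ is positive semidefinite, and it is singular exactly when $\rho w\in W(A)$. Since $W(A)$ is convex,
\begin{equation}\label{disk}
A\text{ is a disk matrix}\quad\Longleftrightarrow\quad
H(w)\text{ is singular for all }w\in\T.
\end{equation}

\begin{thm}[Existence of certificates]\label{main}
For any $A\in\Mn$, these statements are equivalent:
\begin{enumerate}
\item[{\rm(i)}] $A$ is a disk matrix;
\item[{\rm(ii)}] $H(w)$ is singular at $n+1$ distinct points $w_0,\dots,w_n\in\T$;
\item[{\rm(iii)}] $A$ has a disk certificate.
\end{enumerate}
\end{thm}

\pf
By (\ref{disk}), (i) implies (ii). A certificate has only finitely many zeros, so (iii) forces the continuous function $\det H$ to vanish on $\T$, which gives (i).

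Assume (ii). The polynomials $p\colon\C\to\Cn$ of degree less than $n$ form a space of dimension $n^2$. Each $H(w_j)$ has rank at most $n-1$, so the equations
\[
H(w_j)p(w_j)=0\qquad(j=0,\dots,n)
\]
impose at most $(n+1)(n-1)<n^2$ independent linear conditions. Choose a nonzero solution $p$. Then $f(w)=p(w)^*H(w)p(w)$ is a nonnegative trigonometric polynomial of degree at most $n$. Its zeros $w_0,\dots,w_n$ are minimizers, so each is at least double. Having more than $2n$ zeros counted with multiplicity, $f$ vanishes identically. As $H(w)$ is positive semidefinite, $H(w)p(w)=0$ for all $w\in\T$.
\finpf

The implication from (ii) to (i) is Anderson's theorem, which has a standard proof by counting the double zeros of $\det H$. Counting those of $p^*Hp$ instead yields the certificate along with its degree bound.

Theorem \ref{main} contains Theorem 3.3 and Corollary 4.5 of \cite{HL}. Theorem 4.3 there also describes certificates in terms of a given Ando representation. Its full statement follows from one more identity.

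\begin{cor}[The pencil form]
Suppose $r(A)=1$ and $A=2SUC$, where $U$ is unitary and $S,C$ are positive semidefinite with $S^2+C^2=I$. A nonzero polynomial $p$ of degree less than $n$ is a disk certificate if and only if $(UC-wS)p(w)=0$ for all $w\in\C$. Moreover, the statements in Theorem \ref{main} hold if and only if $UC-wS$ is singular for all $w\in\C$.
\end{cor}

\pf
For $w\in\T$, expanding the product shows that
\[
H(w)=2(UC-wS)^*(UC-wS),
\]
so $H(w)$ and $UC-wS$ have the same null space. The polynomials $(UC-wS)p(w)$ and $\det(UC-wS)$ each vanish on $\T$ if and only if they vanish on $\C$. Both claims follow, the second by (\ref{disk}).
\finpf

Every certificate can be written as
\[
p(w)=Gv(w),\qquad\text{where } G\in\Mn \text{ and } v(w)=(1,w,\dots,w^{n-1})^T.
\]
Following \cite{HL}, we call $p$ {\em spanning} if $p(\T)$ spans $\Cn$, or equivalently if $G$ is invertible. The matrix $A$ is {\em separated} if the top eigenvalue of $w^*A+wA^*$ is simple for every $w\in\T$. It is {\em strongly certified} if it is separated and has a spanning certificate.

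\begin{lem}\label{unique}
The certificate of a strongly certified matrix is unique up to a scalar factor.
\end{lem}

\pf
Let $Gv$ be a spanning certificate and $q$ any certificate. For $w\in\T$, the vector $Gv(w)$ spans the null space of $H(w)$, so $G^{-1}q(w)=c(w)v(w)$ for some scalar $c(w)$. The first component shows that $c$ is a polynomial. The last shows that $w^{n-1}c(w)$ has degree less than $n$. Hence $c$ is constant.
\finpf

\begin{exa}[The degree bound is sharp]
{\rm
Consider, as in \cite{LO}, the nilpotent Jordan block $J\in\Mn$. With $D=\mathrm{Diag}(v(w))$, we have $w^*J+wJ^*=D(J+J^*)D^*$ for $w\in\T$. By the Perron--Frobenius theorem, the top eigenvalue of $J+J^*$ is simple and has a positive eigenvector $g$. Hence $J$ is strongly certified by $\mathrm{Diag}(g)v(w)$, and all its certificates have degree $n-1$.
}
\end{exa}

\section{The multiplicity property}
For $Z$ in the space $\Hn$ of Hermitian $n$-by-$n$ matrices, define
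\[
\Phi_A(Z)=\begin{bmatrix}Z&A\\A^*&-Z\end{bmatrix},
\qquad
B(Z)=\rho I-\Phi_A(Z).
\]
In the terminology of \cite{HL}, the minimizers of $\lambda_{\max}(\Phi_A(Z))$ are the {\em SDP-representors} of $A$. The matrix $A$ has the {\em multiplicity property} if, for some SDP-representor, this top eigenvalue has multiplicity greater than $n$.

The link with the previous section is the identity
\begin{equation}\label{compress}
H(w)=\begin{bmatrix}wI\\I\end{bmatrix}^*B(Z)\begin{bmatrix}wI\\I\end{bmatrix}
\qquad(w\in\T,\ Z\in\Hn).
\end{equation}
We also need one good choice of $Z$. The next lemma is not new: it gives Ando's extremal solution \cite{Ando}. The proof, included for completeness, is a degree-one instance of the Schur complement method for Fej\'er--Riesz factorization; see \cite{Bunce}, \cite{DW} and \cite[Section 3]{DR}.

\begin{lem}\label{extremal}
There exist matrices $X\succeq0$ and $K$ in $\Mn$ such that $A=XK$ and $X+K^*XK=2\rho I$.
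\end{lem}

\pf
For finitely supported sequences in $\Cn$, define the Hermitian form
\[
Q(x_0,x_1,\dots)=\sum_{k\ge0}\big(2\rho\|x_k\|^2-2\re(x_{k+1}^*Ax_k)\big).
\]
It is nonnegative, being the mean over $\T$ of $g(w)^*H(w)g(w)$, where $g(w)=\sum_kx_kw^{-k}$. Minimizing $Q$ over $x_1,\dots,x_N$, with all later terms zero, leaves a nonnegative Hermitian form in $x_0$ (a Schur complement). These forms decrease with $N$, so their limit is again such a form:
\[
\inf_{x_1,x_2,\dots}Q(x,x_1,x_2,\dots)=x^*Xx\qquad(x\in\Cn)
\]
for some $X\succeq0$. Separating the first term of the sum gives
\[
x^*Xx=2\rho\|x\|^2+\inf_{y\in\Cn}\big\{y^*Xy-2\re(y^*Ax)\big\}.
\]
Since this infimum is finite, $Ax$ is orthogonal to the null space of $X$ for every $x$. Therefore $A=XK$ for some $K$. Completing the square shows that the infimum equals $-x^*K^*XKx$.
\finpf

Set $Z_0=\rho I-X$. The lemma says that
\begin{equation}\label{factor}
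B(Z_0)=\begin{bmatrix}I&-K\end{bmatrix}^*X\begin{bmatrix}I&-K\end{bmatrix}\succeq0.
\end{equation}
On the other hand, $H(w)$ is singular for at least one $w\in\T$, so by (\ref{compress}) no $B(Z)$ is positive definite. Thus the minimum of $\lambda_{\max}(\Phi_A(Z))$ is $\rho$, which is the theorem of Mathias \cite{Mat}. The SDP-representors are consequently the solutions of $B(Z)\succeq0$, and for each of them the top eigenvalue of $\Phi_A(Z)$ has multiplicity $2n-\rank B(Z)$.

\begin{thm}[Multiplicity characterizes disk matrices]\label{multiplicity}
Every $A\in\Mn$ satisfies
\[
\min\{\rank B(Z):Z\text{ is an SDP-representor}\}=\max_{w\in\T}\,\rank H(w).
\]
In particular, $A$ has the multiplicity property if and only if it is a disk matrix.
\end{thm}

\pf
By (\ref{compress}), $\rank H(w)\le\rank B(Z)$ for all $w$ and $Z$. By (\ref{compress}) and (\ref{factor}),
\[
H(w)=(wI-K)^*X(wI-K),
\]
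so $\rank H(w)=\rank X=\rank B(Z_0)$ whenever $w\in\T$ is not an eigenvalue of $K$. This proves the formula. Its left side is less than $n$ exactly when $A$ has the multiplicity property. By (\ref{disk}), its right side is less than $n$ exactly when $A$ is a disk matrix.
\finpf

Extremal solutions play a similar rank-minimizing role for the Lur'e equations of control theory \cite{Reis}. Han and Lewis prove that the multiplicity property implies the disk property when the SDP-representor is unique \cite[Theorem 6.1]{HL}, and the converse when there is a spanning certificate \cite[Theorem 6.8]{HL}. Theorem \ref{multiplicity} removes both hypotheses, and so settles their Questions 6.2, 6.3 and 6.5. The identity (\ref{compress}) also answers their Question 5.9.

\begin{cor}[Uniqueness of the representor]
A matrix with a spanning certificate, and in particular a strongly certified matrix, has exactly one SDP-representor.
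\end{cor}

\pf
Let $p$ be a spanning certificate and $Z$ an SDP-representor. Since $B(Z)\succeq0$, identity (\ref{compress}) gives
\[
B(Z)\begin{bmatrix}wp(w)\\p(w)\end{bmatrix}=0\qquad(w\in\T).
\]
The second block row reads $Zp(w)=(wA^*-\rho I)p(w)$, which determines $Z$.
\finpf

\section{Strong certification and partial smoothness}
We now regard $\Mn$ as a real space with inner product $\langle Y,E\rangle=\re\tr(Y^*E)$. As in \cite[Section 3]{LO}, the norm $r$ is {\em partly smooth} relative to a $C^2$ manifold $\M$ if its restriction to $\M$ is $C^2$, its subdifferential $\partial r$ is continuous along $\M$, and at each $A\in\M$ the normal space to $\M$ is spanned by $\partial r(A)-\partial r(A)$.

The next result is \cite[Theorem 4.10]{HL}, deduced there from \cite[Theorem 7.4]{LO}. Our proof follows the outline of Lewis and Overton, and in particular their use of the determinant \cite[Proposition 6.1]{LO}. It is shorter because the determinant itself serves as the defining equation, in place of eigenvalues at $2n+1$ sample points, so a single derivative gives both the manifold and its normal space. The compactness step is that of \cite[Theorem 4.7]{HL}.

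\begin{thm}[Partial smoothness]
The strongly certified matrices form a real-analytic manifold $\M\subset\Mn$ of real codimension $2n$, and $r$ is partly smooth relative to $\M$.
\end{thm}

\pf
Fix $\bar A\in\M$, with spanning certificate $p=Gv$. Let $\mathcal P$ be the space of real trigonometric polynomials of degree at most $n$, which has dimension $2n+1$. Define a polynomial map $F\colon\Mn\times\R\to\mathcal P$ by
\[
F(A,t)(w)=\det(2tI-w^*A-wA^*).
\]
Since $\bar A$ is separated and $\T$ is compact, for $(A,t)$ near $(\bar A,r(\bar A))$ the $n-1$ largest eigenvalues of $2tI-w^*A-wA^*$ are positive for all $w\in\T$. For such pairs, $F(A,t)=0$ if and only if the smallest eigenvalue is always zero, that is, if and only if $A$ is a disk matrix and $t=r(A)$. In that case $A$ is separated.

All disk matrices near $\bar A$ also have spanning certificates. Otherwise, Theorem \ref{main} would give matrices $A_k\to\bar A$ with certificates $G_kv$, where $G_k$ is singular and has norm one. A cluster point of $(G_k)$ would give a nonspanning certificate for $\bar A$, contrary to Lemma \ref{unique}. Hence, near $(\bar A,r(\bar A))$, the zero set of $F$ is the graph of $r|_{\M}$.

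We differentiate $F$ at this point. The matrix $H(w)$ belonging to $\bar A$ has adjugate $c(w)p(w)p(w)^*$ with $c(w)>0$. By Jacobi's formula, the derivative $DF$ therefore has the same kernel as the linear map $L\colon\Mn\times\R\to\mathcal P$ given by
\[
L(E,s)(w)=s\|p(w)\|^2-\re\big(w^*p(w)^*Ep(w)\big).
\]
This map is onto. Indeed,
\[
w^*p(w)^*Ep(w)=\sum_{j,k=1}^n(G^*EG)_{jk}\,w^{k-j-1},
\]
the matrix $G^*EG$ is arbitrary, and the exponents include $0,-1,\dots,-n$. The common kernel thus has codimension $2n+1$, so $DF$ is onto as well. By the analytic implicit function theorem, the graph is locally an analytic manifold of dimension $2n^2-2n$, with tangent space
\[
\ker L=\big\{(E,s):\langle wP_{\bar A}(w),E\rangle=s\text{ for all }w\in\T\big\}.
\]
Here $P_A(w)$ denotes the orthogonal projection onto the top eigenspace of $w^*A+wA^*$.

This tangent space does not contain $(0,1)$. The map $(A,t)\mapsto A$, a homeomorphism from the graph onto $\M$, is therefore locally an analytic embedding. So near $\bar A$ the set $\M$ is an analytic manifold of codimension $2n$, on which $r$ is analytic. Its tangent space at $\bar A$ consists of those $E$ for which $\langle wP_{\bar A}(w),E\rangle$ is independent of $w$. Its normal space is thus spanned by the differences of the matrices $wP_{\bar A}(w)$.

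Finally, $r(A)$ is the maximum of $\langle wuu^*,A\rangle$ over $w\in\T$ and unit vectors $u$, so $\partial r(A)$ is the convex hull of the maximizing matrices $wuu^*$. For $A\in\M$ this gives
\[
\partial r(A)=\conv\{wP_A(w):w\in\T\}.
\]
The condition on the normal space follows. So does the continuity of $\partial r$ along $\M$, because the projection for a simple eigenvalue is jointly continuous in $(A,w)$ and $\T$ is compact.
\finpf

Han and Lewis also conjecture a converse to this last theorem, which we do not address here.

\end{document}
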